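# A Short Proof of Rank Selection Consistency for Penalized Matrix Least Squares Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*— Penalized matrix least squares approximation (PMLSA), introduced by Chang, Zhong, Wang, and Lin, estimates a low-rank coefficient matrix from a quadratic loss and a nuclear-norm penalty. Their main theorem states that a Bayesian information criterion (BIC)-type rule selects the true rank with probability tending to one. We prove this theorem in one paragraph from the optimality condition, by exhibiting a level below which the criterion forces the correct rank. The argument needs no rank-constrained estimators and no asymptotic theory for the penalized estimator. Like the original proof, it uses the fact that overfitting raises the degrees of freedom. That fact was asserted without proof in the original. We prove it in the form needed for the parameter count, for Stein's divergence, and for the expected divergence.**

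***Index Terms*— Bayesian information criterion, degrees of freedom, nuclear norm, rank selection.**

## I. Introduction

CHOOSING the rank is the basic model selection problem of low-rank regression. Consider $n$ observations of $p$ explanatory variables and $q$ responses, related by

$$\mathbf Y=\mathbf XB+\mathbf E \tag{1}$$

where $B\in\mathbb R^{p\times q}$ has unknown rank $r$. Chang *et al.* [1] treat least squares, least absolute deviation, and quantile regression together. They replace the loss by a quadratic approximation, add a nuclear-norm penalty, and tune the penalty by a BIC-type criterion. Their main result [1, Th. 1] is that this procedure recovers $r$ consistently.

The proof in [1] follows Wang and Leng [2]. It introduces the best fit of each rank and considers two cases. Underfitting is excluded by passing to the limit in a rank-constrained minimization. Overfitting is excluded using the $\sqrt n$-consistency of the rank-constrained fits, the $\sqrt n$-consistency of a penalized fit (quoted from [3]), and the assertion that overfitting costs at least one degree of freedom.

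Our proof rests on a simpler observation. The criterion is a sum of two nonnegative terms, so an upper bound on it bounds both. The bound on the loss prevents underfitting, and the bound on the penalty prevents overfitting. This approach has three advantages.

1) Its only tools are the optimality condition and Weyl's inequality.
2) It uses one explicit tuning parameter and does not need the penalized fit to be $\sqrt n$-consistent. That property actually fails for the tuning parameters used in [1] (see Remark 1).
3) It needs only a weak form of the assertion about degrees of freedom, and we prove that form.

Section II recalls PMLSA. Section III-A contains the argument that replaces the proof in [1], and Section III-B establishes the property that [1] takes for granted. Section IV discusses earlier work and the scope of the theorem, and Section V concludes.

## II. Penalized Matrix Least Squares Approximation

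### A. Models

As in the proof in [1], $p$, $q$, and $B$ are fixed while $n\to\infty$. PMLSA starts from an unpenalized estimate $\hat B$, estimates $\hat f_1,\dots,\hat f_q$ of the inverse noise levels, and the sample covariance matrix $S=\hat\Sigma_{\mathbf X}$. We keep the setting on which the least squares approximation is based: $\sqrt n(\hat B-B)$ has a nondegenerate normal limit, and each $\hat f_j$ converges in probability to a positive constant. Normality is used only for the expected divergence, at the end of Section III-B. Elsewhere, $\hat B-B=O_p(n^{-1/2})$ suffices.

Write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_*$ for the nuclear norm. Put $\langle M,N\rangle_S=\operatorname{tr}(M^\top SN)$, with associated norm $\|\cdot\|_S$. Let $m=\min(p,q)$, and denote singular values by $\sigma_1\ge\dots\ge\sigma_m$, with $\sigma_0=\infty$ and $\sigma_{m+1}=0$. Weyl's inequality states that $|\sigma_k(M)-\sigma_k(N)|\le\|M-N\|$ for $1\le k\le m$.

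Set $A=\hat B\operatorname{diag}(\hat f_1^{1/2},\dots,\hat f_q^{1/2})$, which is the matrix $\hat B^*$ of [1]. For $\lambda\ge0$, the PMLSA estimate is

$$B_\lambda=\arg\min_M\Big\{\tfrac12\|A-M\|_S^2+\lambda\|M\|_*\Big\}. \tag{2}$$

Its rank is $\hat r_\lambda$ and its loss is $L_\lambda=\frac12\|A-B_\lambda\|_S^2$.

### B. Optimality Condition

If $M=U\Lambda V^\top$ is a compact singular value decomposition (SVD), the subdifferential of the nuclear norm at $M$ is [4]

$$\partial\|M\|_*=\{Z:\ \|Z\|\le1,\ ZV=U,\ Z^\top U=V\}. \tag{3}$$

For positive definite $S$, problem (2) is strictly convex, and its solution is characterized by

$$A=B_\lambda+\lambda S^{-1}Z\quad\text{for some } Z\in\partial\|B_\lambda\|_*. \tag{4}$$

If $S\succeq cI$ with $c>0$, then $\|Z\|\le1$ gives

$$\|A-B_\lambda\|\le\frac\lambda c,\qquad L_\lambda=\frac{\lambda^2}{2}\operatorname{tr}(Z^\top S^{-1}Z)\le\frac{m\lambda^2}{2c}. \tag{5}$$

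## III. Rank Selection of PMLSA

### A. Consistency of the BIC-Type Criterion

The criterion of [1] is

$$\mathrm{BIC}_\lambda=L_\lambda+a_n\,\mathrm{df}_\lambda,\qquad a_n=\frac{\log n}{n}. \tag{6}$$

It is studied there under two assumptions.

*Assumption 1:* $S$ converges in probability to the positive definite population covariance matrix $\Sigma_{\mathbf X}$.

*Assumption 2:* The reference tuning parameter $\lambda_0$ satisfies $\max(p,q)/n=o(\lambda_0^2)$.

Assumption 1 is printed in [1] with the rate $O_p(n)$, and the text there explains that consistency is meant. We need no rate.

By Assumption 1 and Weyl's inequality, there is a constant $c>0$ such that the event

$$\mathcal H_n=\{cI\preceq S\preceq c^{-1}I,\ \ \sigma_r(A)>c\}$$

has probability tending to one.

Let $\mathrm{div}_\lambda$ be the divergence of the map $A\mapsto B_\lambda$, with $S$ and $\lambda$ held fixed. The degrees of freedom $\mathrm{df}_\lambda$ have three customary meanings:

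- (a) the parameter count $\hat r_\lambda(p+q-\hat r_\lambda)$;
- (b) Stein's estimate $\mathrm{div}_\lambda$;
- (c) its expectation $\mathbb E\,\mathrm{div}_\lambda$, the effective degrees of freedom of [5], [6].

The proof in [1] takes for granted that $\mathrm{df}_\lambda\ge\mathrm{df}_{\lambda_0}+1$ whenever $\hat r_\lambda>r$. We use only the following weaker *gap property*: for every deterministic sequence $\delta_n\to0$,

$$\mathbb P\big(\mathrm{df}_\lambda>\mathrm{df}_{\lambda_0}+\delta_n\ \text{ for all }\lambda\text{ with }\hat r_\lambda>r\big)\to1. \tag{7}$$

Theorem 2 below shows that (a), (b), and (c) all take values in $[0,pq]$ and satisfy (7).

**Theorem 1:** Let Assumption 1 hold. Let $\lambda_0$ be a deterministic sequence satisfying Assumption 2 and $\lambda_0^2=o(a_n)$, for example

$$\lambda_0=(\log n)^{1/4}/\sqrt n.$$

Let $\mathrm{df}_\lambda$ be any of (a)–(c), or any other quantity in $[0,pq]$ satisfying (7). Then

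$$\mathbb P\Big(\inf_{\lambda:\ \hat r_\lambda\ne r}\mathrm{BIC}_\lambda>\mathrm{BIC}_{\lambda_0}\Big)\to1 .$$

*Proof:* Put $\delta_n=m\lambda_0^2/(ca_n)\to0$, and work on the intersection of $\mathcal H_n$ with the event in (7). By (5),

$$\mathrm{BIC}_{\lambda_0}<h:=a_n(\mathrm{df}_{\lambda_0}+\delta_n).$$

Suppose that $\mathrm{BIC}_\lambda\le h$. Then each term of (6) is at most $h$. The second term gives $\mathrm{df}_\lambda\le\mathrm{df}_{\lambda_0}+\delta_n$, so $\hat r_\lambda\le r$. The first gives

$$\tfrac c2\|A-B_\lambda\|^2\le L_\lambda\le a_n(pq+\delta_n)\le\tfrac{c^3}{2}$$

where the last inequality holds for all large $n$. Thus $\|A-B_\lambda\|<\sigma_r(A)$, and $\hat r_\lambda\ge r$ by Weyl's inequality. Therefore $\inf_{\hat r_\lambda\ne r}\mathrm{BIC}_\lambda\ge h>\mathrm{BIC}_{\lambda_0}$. □

In particular, with probability tending to one, $B_{\lambda_0}$ and every fit that minimizes the criterion have rank $r$.

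*Remark 1:* If $B_{\lambda_0}\neq0$, then $\|Z\|=1$ in (4), so $\|A-B_{\lambda_0}\|\ge c\lambda_0$ on $\mathcal H_n$. Hence, for $r\ge1$, Assumption 2 rules out the $\sqrt n$-consistency invoked in [1], and $nL_{\lambda_0}\to\infty$ in probability. The proof above needs only $nL_{\lambda_0}=o_p(\log n)$.

### B. Effective Degrees of Freedom

We first make (b) precise. Let $S$ be positive definite, and write $F(A)=B_\lambda$. Subtracting (4) for two inputs and using the monotonicity of subdifferentials gives

$$\langle\Delta A-\Delta F,\Delta F\rangle_S=\lambda\operatorname{tr}(\Delta Z^\top\Delta F)\ge0 .$$

Thus $F$ is 1-Lipschitz for $\|\cdot\|_S$, and it is differentiable almost everywhere by Rademacher's theorem. Its derivative $J$ satisfies

$$\|JM\|_S\le\|M\|_S,\qquad\langle JM,M\rangle_S\ge0\qquad\text{for all }M. \tag{8}$$

Set $\mathrm{div}_\lambda=\operatorname{tr}J$ at points of differentiability. At any other point, take the lower limit of these values. If $S$ is singular, which has probability tending to zero, take any minimizer in (2) and set $\mathrm{div}_\lambda=0$.

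**Theorem 2:** Let Assumption 1 hold, and let $\lambda_0\to0$ be a deterministic sequence satisfying Assumption 2. Then each of (a)–(c) lies in $[0,pq]$ and satisfies (7).

*Proof:* The range is clear for (a) and follows from (8) for (b) and (c). Property (7) is vacuous if $r=m$, so let $r<m$. Put

$$d=r(p+q-r),\qquad\tau=\sigma_{r+1}(A).$$

Weyl's inequality gives $\tau=O_p(n^{-1/2})$. Steps 1 and 2 are deterministic and take place on $\mathcal H_n$. The letter $C$ denotes constants depending only on $c$, $p$, and $q$.

*Step 1 (Rank):* We claim that

$$\lambda<c\tau\ \Longrightarrow\ \hat r_\lambda>r\ \Longrightarrow\ \lambda<\tau/c. \tag{9}$$

The first implication follows from (5) and Weyl's inequality.

For the second, let $B_\lambda=U\Lambda V^\top$ have rank greater than $r$. Its row space contains a unit vector $v$ orthogonal to the first $r$ right singular vectors of $A$, so that $\|Av\|\le\tau$. By (3), $u=Zv=UV^\top v$ is a unit vector, and $u^\top B_\lambda v=v^\top V\Lambda V^\top v>0$. Then (4) gives

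$$\tau\ge u^\top Av=u^\top B_\lambda v+\lambda\,u^\top S^{-1}u>c\lambda .$$

*Step 2 (Divergence):* Let $\lambda\le c^2/2$, so that $\sigma_r(B_\lambda)>c/2$ by (5). We claim that

$$\mathrm{div}_\lambda\le d\quad\text{if }\lambda>\tau/c, \tag{10}$$

$$\mathrm{div}_\lambda\ge d+\mathbf 1(\hat r_\lambda>r)-C\lambda . \tag{11}$$

The conditions $\sigma_r(A)>c$, $\lambda>\tau/c$, and $\hat r_\lambda>r$ are open in $A$. We may therefore assume that $F$ is differentiable at $A$.

If $\lambda>\tau/c$, then by (9), $F$ maps a neighborhood of $A$ into the $d$-dimensional manifold of rank-$r$ matrices. So $J$ has at most $d$ nonzero eigenvalues, each of modulus at most one by (8). This proves (10).

For (11), put $k=\hat r_\lambda\geq r$ and write $B_\lambda=U\Lambda V^\top=\sum_{i\le k}b_iu_iv_i^\top$ with $b_1\ge\dots\ge b_k>0$. Complete $(u_i)$ and $(v_j)$ to orthonormal bases, set $b_i=0$ for $i>k$, and let $E_{ij}=u_iv_j^\top$. Let $\mathcal T$ be the span of the $d$ matrices $E_{ij}$ with $\min(i,j)\le r$, together with $E_{r+1,r+1}$ if $k>r$. We show that $J$ is close to the identity on $\mathcal T$.

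For $i\le k$ and any $j\le q$, we have $E_{ij}=B_\lambda\Omega+N$, where

$$\Omega=\frac{v_iv_j^\top-v_jv_i^\top}{b_i+b_j},\qquad
N=\begin{cases}\dfrac{b_j\,(E_{ij}+E_{ji})}{b_i+b_j},&j\le k,\\[2mm] 0,&j>k.\end{cases}$$

For small $|t|$, the matrix $B_\lambda+tN$ has the form $UPV^\top$ with $P$ symmetric positive definite. By (3), the matrix $Z$ in (4) is still a subgradient there. Since $e^{t\Omega}$ is orthogonal, $Ze^{t\Omega}$ is a subgradient at $M_t=(B_\lambda+tN)e^{t\Omega}$. Hence (4) yields

$$F\big(M_t+\lambda S^{-1}Ze^{t\Omega}\big)=M_t .$$

Differentiating at $t=0$ gives $J(E_{ij}+\lambda S^{-1}Z\Omega)=E_{ij}$. By (8),

$$\|JE_{ij}-E_{ij}\|_S\le\lambda\|S^{-1}Z\Omega\|_S .$$

The right side is at most $C\lambda$ if $i\le r$, because $b_i>c/2$. It vanishes if $i=j=r+1$. For the remaining pairs $j\le r<i$, the same computation applies with $\Omega=(u_iu_j^\top-u_ju_i^\top)/(b_i+b_j)$ multiplying $B_\lambda$ and $Z$ on the left.

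The $E_{ij}$ are orthonormal for the Frobenius norm, which is within a factor $c^{-1/2}$ of $\|\cdot\|_S$. Hence $\|JM-M\|_S\le C\lambda\|M\|_S$ on $\mathcal T$. Compute $\operatorname{tr}J$ in an $S$-orthonormal basis that extends one of $\mathcal T$. Each basis element in $\mathcal T$ contributes at least $1-C\lambda$, and the other contributions are nonnegative by (8). This proves (11).

*Step 3 (Gap):* With probability tending to one, $\mathcal H_n$ holds and $\tau/c<\lambda_0\le c^2/2$. On this event, (9) shows that $\hat r_{\lambda_0}\le r$ and that every $\lambda$ with $\hat r_\lambda>r$ is smaller than $\lambda_0$. For all such $\lambda$, the difference $\mathrm{df}_\lambda-\mathrm{df}_{\lambda_0}$ is at least $1$ in case (a). In case (b), it is at least $1-C\lambda_0$, by (10) and (11). This proves (7) in these two cases.

For (c), fix $K>0$. Since $0\le\mathrm{div}_\lambda\le pq$, taking expectations and using (9)–(11) gives

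$$\inf_{\lambda\le K/\sqrt n}\mathrm{df}_\lambda-\mathrm{df}_{\lambda_0}\ge\mathbb P\big(c\sqrt n\,\tau>K\big)-o(1). \tag{12}$$

The probability on the right has a positive lower limit. To see this, take unit vectors $u,v$ with $u^\top B=0$ and $Bv=0$, and fix $t>0$. By the normal limit, the event

$$\|\sqrt n(\hat B-B)-(t+1)uv^\top\|<1$$

has positive limiting probability. On this event, for large $n$, Weyl's inequality gives $\sqrt n\,\sigma_{r+1}(\hat B)>t$. Since $\tau\ge\sigma_{r+1}(\hat B)\min_j\hat f_j^{1/2}$, it suffices to choose $t$ large.

Thus the left side of (12) eventually exceeds $\delta_n$. By (9), the event in (7) then contains $\mathcal H_n\cap\{\sqrt n\,\tau\le cK\}$. Since $\sqrt n\,\tau=O_p(1)$, letting $n\to\infty$ and then $K\to\infty$ proves (7). □

## IV. Discussion

### A. Related Work

The consistency statement is due to Chang *et al.* [1]. Comparing the criterion with its value at a reference tuning parameter is the method of Wang *et al.* [7] and Wang and Leng [2]. The idea that the shrinkage bias of the reference fit need only be small relative to the complexity penalty appears, for example, in Fan and Tang [8]. For PMLSA, (5) supplies that bound directly, which makes the intermediate fits unnecessary.

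Bach [9] proved rank consistency of nuclear-norm regression for $n^{-1/2}\ll\lambda\ll1$, under a design condition that holds automatically for (2). He also showed that the error has order $\lambda$ in this range, and that the rank is wrong with positive limiting probability when $\lambda$ has order $n^{-1/2}$. The implications (9) are an elementary finite-sample counterpart of his rank results for (2). Shang and Kong [10] derived other rank bounds from the dual problem. Shang *et al.* [11] give a BIC consistency result for the adaptive nuclear norm, based on an explicit Kronecker-product formula for the divergence.

Closed forms for the divergence of singular value thresholding are given in [12]–[14]. Mukherjee *et al.* [13] also observed that, for reduced-rank regression at the true rank, the divergence tends to $r(p+q-r)$. Vaiter *et al.* [15] treat general designs by differentiating along the manifold of fixed-rank matrices. Step 2 shares that geometric viewpoint but needs no formula for $J$. The inequalities (8) come from the standard firm nonexpansiveness of proximal maps [16].

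### B. Scope and Implementation

1) *The dimensions cannot grow freely.* Assumption 2 displays $p$ and $q$, but $\max(p,q)=o(n)$ alone does not imply consistency. Take $p=1$, $S=1$, $\|B\|=1$, and $q\sim n/\sqrt{\log n}$, and let $\sqrt n(A-B)$ be standard normal. Then $B_\lambda=sA$ with $s=(1-\lambda/\|A\|)_+$. For $s>0$, (a) equals $q$ and (b) equals $1+(q-1)s$, so in both cases
$$\mathrm{BIC}_\lambda\ge\tfrac12(1-s)^2\|A\|^2+qa_ns .$$
Here $qa_n\to\infty$, while $\|A\|\to1$ in probability. With probability tending to one, every rank-one fit therefore has a larger criterion than the value $\frac12\|A\|^2$ of the zero fit.

2) *The divergence must be that of (2).* For $S=I$, it is given by the closed forms in [12]–[14], and Theorem 1 applies to them. In [1], consistency is stated for known $\mathrm{df}_\lambda$. A closed form with threshold $\lambda$ is then proposed as an estimate for general $S$, and this substitution can destroy consistency. Take $p=q=1$, $B=0$, and $S=2$. At $\lambda=\frac32|A|$, that closed form vanishes, while $B_\lambda=A/4$ has loss $\frac9{16}A^2$. The zero fit has loss $A^2$, so the wrong rank is preferred whenever $A\ne0$. The parameter count (a) avoids this problem and requires no extra computation.

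## V. Conclusion

Rank selection consistency of PMLSA follows from one comparison. The optimality condition places the reference fit below the level $h$, and every fit below that level has rank $r$. The required gap property holds for all three customary notions of degrees of freedom and for every positive definite design covariance. We have not determined how fast $p$ and $q$ may grow under each of these notions.
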